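# Between Condensation and Rank Collapse: How Long Attention Stays Dormant

Claude

*Autonomous unpublished manuscript*

## Abstract

Under small initialization, a one-layer Transformer trains its value and feed-forward matrices before its key and query matrices. The two-stage theory of Chen and Luo [3] starts the second stage from a rest point of the first. If the averaged tokens are linearly separable, however, uniform attention can drive the loss to zero, and the first stage does not come to rest. We ask whether attention is then ever trained, and when. For the exact gradient flow with initialization scale $\varepsilon$, we prove that the key-query norm grows like $\varepsilon\exp(\kappa\|W_V\|_{\rm F}^2)$, where $\kappa$ is determined by a support vector machine (SVM). Attention therefore wakes up at time $\exp(\Theta(\log^{3/2}(1/\varepsilon)))$ for the linear activation and at time $\exp(\varepsilon^{-\Theta(1)})$ for tanh. We compute both constants. We also locate a critical scale $(\log(1/\varepsilon))^{-1/2}$. For a shared query token, the key direction turns at this scale from the one predicted by linearization to the solution of a second SVM, while attention is still nearly uniform.

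## 1 Introduction

Small initialization orders the learning of a Transformer in time. Chen and Luo [3] analyze a first stage in which the outer parameters $W_V,W^{[1]},W^{[2]}$ leave the origin and condense. They then assume that these parameters become quasi-stationary. The key-query matrices obey a linear system with constant coefficients and collapse onto its leading mode. Such a system amplifies size $\varepsilon$ to size one in time $\Theta(\log(1/\varepsilon))$.

With uniform attention, the network sees only the average token of each sequence. In an overparameterized model these averages are typically separable, whether or not they carry information about the task. For $n$ averages in general position in $\mathbb R^d$, every labeling is separable when $n\le d$, and a random labeling is separable with high probability when $n\le(2-c)d$ [4]. The outer parameters can then grow forever, and the gradient that should train attention vanishes together with the loss. This leaves a basic question: *if uniform attention already fits the data, does attention ever wake up, and if so, when and in which direction?*

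We answer it for the model of [3], with all five parameter blocks trained together from Gaussian initialization and with the softmax kept exact. Our contributions are the following.

1. **Value-norm clock.** The logarithmic growth of the key-query matrices is proportional to the squared norm of the value matrix. The constant is explicit and is the same for both activations (Theorem 1).
2. **Wake-up time.** The data are fitted in time $O(1/\varepsilon)$. Attention wakes after a quasi-polynomial time for the linear activation and a stretched-exponential time for tanh (Theorem 2). At polynomial times after fitting, the Transformer predicts like an SVM on averaged tokens (Corollary 1).
3. **Critical scale.** Linearization predicts the correct direction below size $(\log(1/\varepsilon))^{-1/2}$. For a shared query token this scale is sharp, and we identify the direction above it (Theorem 3).

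## 2 Related Works

**Training dynamics of Transformers.** Chen et al. [2] extend the stage-wise picture of [3] to Markov data. They linearize at saddle points, where attention grows on a logarithmic time scale. Yang et al. [17] prove, for an orthonormal word co-occurrence model, that a linear MLP classifies correctly before attention moves. They follow training for a time polynomial in the width.

The closest precedents for Theorem 1 are two quadratic relations. Tian et al. [14] derive an invariant linking attention logits to squared MLP weights. Vashisht and Ramaswamy [15] show, for merged matrices started at zero on orthogonal data, that the output-value and query-key coefficients grow like $\log t$ and $\log^2t$ before saturation. Merging $W_QW_K^\top$ removes the stationary point at $W_Q=W_K=0$, so no dependence on $\varepsilon$ arises there. We treat the factorized model on generic separable data. To our knowledge, neither its wake-up time nor the critical scale has been determined before.

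**Small initialization and margin maximization.** Early directional convergence is studied in [7], and limiting trajectories out of the origin in [9]. We use both ideas in Appendix A.2. Convergence to the SVM is known for linear predictors [12] and deep linear networks [5]; see [10] for homogeneous networks. Our use of relative entropy to control the dual variables follows the viewpoint of Ji and Telgarsky [6]. Kunin et al. [8] show that one group of parameters can dominate margin maximization in quasi-homogeneous models, a mechanism related to Theorem 3. The attention SVMs of [11, 13, 16] separate tokens as the attention weights tend to infinity. The one in Theorem 3 acts on token covariances while those weights tend to zero.

## 3 Preliminaries

### 3.1 Basic Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\hat x=x/|x|$. Throughout,
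$$\Lambda=\log(1/\varepsilon).$$
The initial parameter is $\varepsilon$ times a standard Gaussian vector, called the *seed*. We fix the data, the dimensions and the seed, and take $\varepsilon$ sufficiently small. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these fixed objects.

### 3.2 Classification Task

The data are sequences $X_i=(x_{i1},\dots,x_{iN})$ of tokens in $\mathbb R^d$, with labels $y_i=\pm1$, for $i\in[n]$. The query token is $\xi_i=x_{iN}$. Put
$$\bar x_i=\frac1N\sum_l x_{il},\qquad z_i=y_i\bar x_i,\qquad \Sigma_i=\frac1N\sum_l(x_{il}-\bar x_i)(x_{il}-\bar x_i)^\top .$$
We consider separable data, meaning that
$$\gamma=\max_{|w|=1}\min_i\langle z_i,w\rangle>0.$$
Let $w_*$ be the maximizer and $S=\{i:\langle z_i,w_*\rangle=\gamma\}$. By duality, $\gamma w_*=\sum_i\alpha_iz_i$ for a probability vector $\alpha$ supported on $S$. Define
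$$\zeta_i=y_i\Sigma_iw_*,\qquad F=\sum_{i\in S}\alpha_i\,\xi_i\zeta_i^\top,\qquad \kappa=\frac{\|F\|}{2\gamma\sqrt d}.$$
Up to a scalar, $F$ is the key-query matrix of [3, Proposition 3], with the classifier replaced by $w_*$ and the sample losses by $\alpha$.

**Assumption 1 (Non-degenerate data).** The vectors $z_i$, $i\in S$, are linearly independent, and $\alpha_i>0$ on $S$. The matrix $F$ is nonzero, and its range is $\operatorname{span}\{\xi_i:i\in S\}$.

We impose this throughout. For $N\ge2$ it holds for almost every separable dataset. The first sentence is generic by [12, Appendix B]. For the second, fix the averages. Then $\operatorname{rank}F=|S|$ holds off an algebraic set of centered tokens. That set is proper: take centered tokens $(-t\Delta_i,0,\dots,0,t\Delta_i)$ for $i\in S$, with $t$ large and the $\Delta_i$ independent and not orthogonal to $w_*$.

## 4 Theoretical Results

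### 4.1 Problem Formulation

We abbreviate $W_Q,W_K,W_V,W^{[1]},W^{[2]}$ to $Q,K,V,B,a$.

**Definition 1 (One-layer Transformer).** Let $Q,K,V\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times m}$ and $a\in\mathbb R^m$. Set
$$\operatorname{Attn}(X)=\sum_l\operatorname{softmax}_l\!\Big(\frac{x_N^\top QK^\top x_l}{\sqrt d}\Big)x_l,\qquad f(X)=\sigma\big(\operatorname{Attn}(X)^\top VB\big)\,a,$$
where $\sigma$ is tanh or the identity.

This is the model of [3] when $m=d$. That paper defines it with tanh and analyzes the second stage with the identity. All parameters follow the gradient flow of $\mathcal L=\frac1n\sum_ie^{-y_if(X_i)}$. We write
$$\phi=(V,B,a),\qquad \theta=\begin{pmatrix}Q\\K\end{pmatrix},\qquad(\phi,\theta)(0)=\varepsilon(\bar\phi,\bar\theta).$$

**Definition 2 (Wake-up time).** $T_\delta=\inf\{t:|\theta(t)|\ge\delta\}$.

Before $T_\delta$, the attention weights are within $O(\delta^2)$ of uniform. To describe condensation along a unit vector $\chi\in\mathbb R^d$, put
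$$\omega=V\chi,\qquad b=B^\top\chi,\qquad r=|\omega|,\qquad \phi_\perp=\big(V(I-\chi\chi^\top),\,(I-\chi\chi^\top)B\big).$$

**Proposition 1 (Fitting with dormant attention).** There is an event $\mathcal E$ for the seed, independent of $\varepsilon$, with the following probability.

- $\mathbb P(\mathcal E)=1$ if $\sigma$ is the identity, or if $\sigma=\tanh$ and all $\langle z_i,z_l\rangle\ge0$.
- $\mathbb P(\mathcal E)\ge1-2me^{-c_*m}$ for $\sigma=\tanh$ in general, where $c_*>0$ depends only on $n$, $\gamma$ and $\max_i|z_i|$.

On $\mathcal E$ there are a constant $c_1>0$, a time $t_0=O(1/\varepsilon)$ and a unit vector $\chi=\chi(\varepsilon)$ such that:

1. On $[0,t_0]$, $|\phi|\le C$ and $|\theta|\asymp\varepsilon$.
2. At $t_0$, $|\phi_\perp|\le C\varepsilon^{c_1}$, and $(\omega,b,a)$ converges as $\varepsilon\to0$ to a point with $\mathcal L<1/n$ and all $a_jb_j>0$.
3. $\theta(t_0)/\varepsilon\to M\bar\theta$ for an invertible matrix $M$.

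The limit point and $M$ depend on the seed only through $\bar\phi$.

The results below hold for almost every seed in $\mathcal E$, with a sufficiently small constant $\delta_0>0$.

### 4.2 Key-Query Growth

**Theorem 1 (Value-norm clock).** The time $T_{\delta_0}$ is finite. For every $\delta\le\delta_0$ and $t\le T_\delta$,
$$\Big|\log\frac{|\theta(t)|}{\varepsilon}-\kappa\,|V(t)|^2\Big|\le C\big(\delta^2\Lambda+\sqrt\Lambda\log\Lambda\big).$$

Attention thus wakes when $|V|^2\approx\Lambda/\kappa$. The statement concerns the orbit, so it also holds under any positive rescaling of time.

**Proof sketch.** Full details are in Appendices A.3 and A.4.

*(1) Reduction.* After a change of time, $(\omega,\theta)$ follows gradient ascent on a soft minimum of the margins. For tanh, this soft minimum comes from the tail of the activation, because the sample losses become asymptotically equal.

*(2) Linear phase.* While $r|\theta|$ is small, the sample weights are close to $\alpha$. Then $r$ grows at rate $\gamma$ and $\log|\theta|$ at rate $r\|F\|/\sqrt d$.

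*(3) Nonlinear phase.* Once $r|\theta|$ is of order one, attention alters the sample weights and linearization fails. A Lyapunov function shows that attention can neither return to its initial scale nor stall.

### 4.3 Wake-Up Time

**Theorem 2 (Wake-up time).** Let $\delta\le\delta_0$ be fixed, or more generally let $\log(1/\delta)=o(\Lambda)$. For the identity activation,
$$\log T_\delta=\big(1+O(\delta)+o(1)\big)\,\gamma\,\Big(\frac{\log(1/\varepsilon)}{\kappa}\Big)^{3/2}.$$
For $\sigma=\tanh$,
$$\log\log T_\delta=\big(1+O(\delta)+o(1)\big)\,\frac{2\gamma^2}{\|F\|}\sqrt{\frac dm}\;\log\frac1\varepsilon .$$

**Proof sketch.** The elapsed time satisfies $\log(t-t_0)\approx\gamma r^3$ for the identity and $\log\log(t-t_0)\approx\gamma r^2/\sqrt m$ for tanh. Substitute $r^2\approx\Lambda/\kappa$. See Appendix A.5.

On separable data, removing the activation therefore preserves the clock but changes the time scale drastically.

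**Corollary 1 (Polynomial training times).** Suppose that $\varepsilon t\to\infty$ and that $t$ is bounded by a fixed power of $1/\varepsilon$. Then $|\theta(t)|=\varepsilon^{1+o(1)}$. For every fixed test sequence $X$ whose average satisfies $\langle\bar x,w_*\rangle\ne0$, we have $\operatorname{sign}f(X)=\operatorname{sign}\langle\bar x,w_*\rangle$ at time $t$ for small $\varepsilon$.

### 4.4 Key-Query Direction

Let $P$ be the projection onto the top eigenspace of $\Gamma=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}$.

Suppose all sequences end in the same token $\xi\neq0$, as with a classification token. Attention is then determined by the vector $KQ^\top\xi$. In this case let
$$\mathcal Z=\operatorname{conv}\{\zeta_i:i\in S\},\qquad\bar\zeta=\sum_i\alpha_i\zeta_i,\qquad\zeta_*=\arg\min_{\zeta\in\mathcal Z}|\zeta|.$$
When $0\notin\mathcal Z$, the direction of $\zeta_*$ maximizes $\min_{i\in S}\langle\zeta_i,k\rangle$ over unit vectors $k$. This is a second SVM, indexed by the support vectors of the first.

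**Theorem 3 (Critical scale).** Let $\delta=\delta(\varepsilon)$, and evaluate the parameters at $T_\delta$.

1. If $\varepsilon\ll\delta\ll\Lambda^{-1/2}$, then $|(I-P)\theta|/|\theta|\to0$. For a shared query token, the direction of $KQ^\top\xi$ converges to that of $\bar\zeta$.
2. If $\Lambda^{-1/2}\ll\delta\ll1$, the query token is shared and $0\notin\mathcal Z$, then the direction of $KQ^\top\xi$ converges to that of $\zeta_*$.

**Proof sketch.** The outer parameters change the margins at rate of order one, and attention changes them at rate $r^2|\theta|^2\asymp\Lambda|\theta|^2$. Below the critical scale, the outer parameters keep the support margins level, which fixes the weights at $\alpha$. Above it, the weight moves to the support vectors that attention helps least. A perceptron-type estimate then identifies the limit. See Appendix A.6.

## 5 A Worked Example

Take $d=m=N=n=2$, with
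$$X_1=\big((1,-1),(1,1)\big),\quad y_1=1,\qquad X_2=\big((-1,-3),(1,1)\big),\quad y_2=-1.$$
Then $z_1=(1,0)$ and $z_2=(0,1)$, so $\mathbb P(\mathcal E)=1$ for both activations. Direct calculation gives
$$\gamma=\tfrac1{\sqrt2},\quad\alpha=(\tfrac12,\tfrac12),\quad\sqrt2\,\zeta_1=(0,1),\quad\sqrt2\,\zeta_2=(-3,-6),\quad\|F\|=\tfrac{\sqrt{34}}2.$$
The tanh network classifies both sequences by time $O(1/\varepsilon)$, whereas
$$T_\delta=\exp\big(\varepsilon^{-2/\sqrt{34}+O(\delta)+o(1)}\big).$$
The key direction is $(-3,-5)$ below the critical scale and $(-7,3)$ above it, a turn of about $82^\circ$. The two directions favor opposite tokens of $X_1$.

## 6 Discussion

### 6.1 Conclusion

When averaged tokens are separable, attention is paced by the norm of the value matrix. That norm grows very slowly after fitting, so a smaller initialization postpones attention by more than any polynomial. The direction selected by linearized rank collapse can also be lost before the attention weights depart from uniform by any fixed amount.

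### 6.2 Limitations

The results are asymptotic in $\varepsilon$ for fixed data, and we report no numerical experiments. They concern gradient flow without weight decay, whereas the experiments in [3] use AdamW. For tanh on general separable data, the probability bound is informative only for a wide feed-forward layer. The second part of Theorem 3 requires a shared query token. We do not follow training past $T_{\delta_0}$.

## A Theory Details

### A.1 Gradient Equations

Let $z_i(\theta)=y_i\operatorname{Attn}(X_i)$, and let $\Sigma_i(\theta)$ be the token covariance under the attention weights. Then $\Sigma_i(\theta)=\Sigma_i+O(|\theta|^2)$ and
$$z_i(\theta)=z_i+d^{-1/2}y_i\Sigma_iKQ^\top\xi_i+O(|\theta|^4).\tag{1}$$
Let $w_j$ be the $j$-th column of $VB$, and put
$$h_{ij}=\langle z_i(\theta),w_j\rangle,\qquad\ell_i=\tfrac1ne^{-y_if(X_i)},\qquad\lambda_i=\ell_i/\mathcal L.$$
Since $\sigma$ is odd, $y_if(X_i)=\sum_ja_j\sigma(h_{ij})$. Let $G$ have columns $a_j\sum_i\ell_i\sigma'(h_{ij})z_i(\theta)$. Then $\dot V=GB^\top$, $\dot B=V^\top G$, and
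$$\dot Q=\tilde FK,\quad\dot K=\tilde F^\top Q,\qquad\tilde F=d^{-1/2}\sum_{i,j}\ell_ia_j\sigma'(h_{ij})\,y_i\xi_i(\Sigma_i(\theta)w_j)^\top.\tag{2}$$
For a time-independent unit vector $\chi$, put $u_i=\langle z_i(\theta),\omega\rangle$ and $A_i=\ell_i\sum_ja_jb_j\sigma'(h_{ij})$. We have exactly
$$\dot\omega=\sum_iA_iz_i(\theta),\qquad\dot b_j=a_j\sum_i\ell_i\sigma'(h_{ij})u_i,\qquad\dot a_j=\sum_i\ell_i\sigma(h_{ij}).\tag{3}$$
Moreover,
$$VB=\omega b^\top+O(|\phi_\perp|^2),\qquad\tfrac{d}{dt}|\phi_\perp|\le\|G\|\,|\phi_\perp|.\tag{4}$$
The quantities $|\omega|^2-|b|^2$ and $|Q|^2-|K|^2$ are conserved, so both are $O(\varepsilon^2)$. Changing the signs of $a_j$ and the $j$-th column of $B$ together is a symmetry of the flow.

### A.2 Proof for Proposition 1

Put $g=\frac1n\sum_iz_i$, which is nonzero by separability. Let $E(\phi)=\langle g,VBa\rangle$ and $\rho=|\phi|$. Near the origin,
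$$\dot\phi=\nabla E+\mathcal R(\phi)+O(|\theta|^2\rho^2),\qquad|\dot\theta|\le C\rho^3|\theta|,$$
where $\mathcal R$ is analytic and $O(\rho^5)$. In the time $\varepsilon t$, the curve $\phi/\varepsilon$ therefore converges to the effective flow $\dot\phi=\nabla E$ on compact subintervals of its lifespan, while $\theta/\varepsilon\to\bar\theta$.

**Step 1: The effective flow.** Almost surely $E$ becomes positive. For $m=d$ this follows from [3, Theorem 1]; the following argument covers every $m$. Since $\frac d{dt}\rho^2=6E$, the points of a centered ball whose orbits keep $E\le0$ form a forward-invariant set of finite volume. The flow preserves volume because $E$ is multilinear. By Poincaré recurrence, almost every point of this set is recurrent. But $E$ increases strictly off the null set of critical points, so the set is null.

Once $E>0$, the radius increases to infinity and $d\hat\phi/d\log\rho=-\frac13\nabla U$. Here the gradient is taken on the unit sphere, and
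$$U=\log\frac{\max E}{E}=-\log\big(3^{3/2}|V||B||a|\big)-\log\frac{|V^\top\hat g|}{|V|}-\log\cos\angle\big(B,V^\top\hat g\,a^\top\big).$$
The Lagrange equations show that the critical points with $E>0$ form the compact manifold
$$\mathcal N=\{(\hat g\chi^\top,\chi\psi^\top,\psi)/\sqrt3:\ |\chi|=|\psi|=1\}.$$
The three terms of $U$ are nonnegative. They control, respectively, the squared imbalance of the three norms, the squared component of $V$ orthogonal to $\hat g$, and the squared angle. Thus $U\asymp\operatorname{dist}(\cdot,\mathcal N)^2$ near $\mathcal N$, and the normal Hessian is positive definite. By compactness,
$$|\nabla U|^2\asymp U\asymp\operatorname{dist}(\cdot,\mathcal N)^2$$
on each sublevel set. Hence $\hat\phi$ converges to a point $\hat\phi_*\in\mathcal N$ with parameters $(\chi_*,\psi)$.

The symmetry $(B,a)\mapsto(BO^\top,Oa)$, for orthogonal $O$, makes $\psi$ uniform on the sphere. After sign changes we may assume that all $\psi_j>0$.

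**Step 2: The limiting orbit.** Start from a fixed rescaled time at which the effective orbit has $E>0$. Until $\rho$ reaches a small constant $\rho_0$, the exact flow satisfies
$$\frac{d\hat\phi}{d\log\rho}=-\tfrac13\nabla U+\mathcal R_1(\hat\phi,\rho)+O(\varepsilon^2),\qquad\Big|\frac{d\theta}{d\log\rho}\Big|\le C\rho^2|\theta|,\qquad\frac{dt}{d\log\rho}\asymp\frac1\rho.$$
Here $\mathcal R_1$ and its $\hat\phi$-derivative are $O(\rho^3)$. These estimates hold while $U$ is at most its starting value plus one and $|\theta|\le2\varepsilon|\bar\theta|$. They imply $dU/d\log\rho\le-cU+C(\rho^6+\varepsilon^4)$, so both conditions persist if $\rho_0=\rho_0(\bar\phi)$ is small. The passage takes time $O(1/\varepsilon)$, keeps $|\theta|\asymp\varepsilon$, and obeys
$$\sqrt U+\Big|\frac{d\hat\phi}{d\log\rho}\Big|\le C\big((\varepsilon/\rho)^c+\rho^3\big).\tag{5}$$

Integrate (5) from $\rho=R\varepsilon$, and let first $\varepsilon\to0$ and then $R\to\infty$. This gives $|\hat\phi-\hat\phi_*|\le C\rho^3+o(1)$, uniformly on $[\sqrt\varepsilon,\rho_0]$. Subsequential limits exist by the Arzelà–Ascoli theorem. Each solves the equation with $\varepsilon=0$ and stays within $C\rho^3$ of $\hat\phi_*$.

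There is only one such solution. In normal coordinates at $\hat\phi_*$, the Jacobian of the vector field in this neighborhood is a negative semidefinite matrix plus $O(\rho^3)$. The distance $D$ between two solutions thus satisfies $dD/d\log\rho\le C\rho^3D$. It tends to zero with $\rho$, so it vanishes.

The orbit therefore converges, and by continuous dependence it also converges for any bounded time after reaching $\rho_0$. The coefficient matrix of (2), in the variable $\log\rho$, converges too and is $O(\rho^2)$. Hence $\theta/\varepsilon$ converges to an invertible fundamental matrix, determined by $\bar\phi$, applied to $\bar\theta$.

**Step 3: Transverse directions.** Choose $\chi$ from the point of $\mathcal N$ nearest to $\hat\phi$ at $\rho=\sqrt\varepsilon$. Then $\chi\to\chi_*$, and (5) gives $|\phi_\perp|/\rho\le C\varepsilon^{c_1}$ there. Both $\|G\|$ and $\dot\rho/\rho$ equal
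$$\tfrac1{\sqrt3}|g|\rho\,\big(1+O(\sqrt U+\rho^3+\varepsilon^2)\big).$$
By (4) and (5), $|\phi_\perp|/\rho$ grows by a bounded factor up to $\rho_0$. By (4), $|\phi_\perp|$ grows by a bounded factor in any bounded later time. The limiting orbit therefore solves (3) with $\theta=0$, $h_{ij}=b_ju_i$ and $|b|=r$. It satisfies $(\omega,b,a)/r\to(\hat g,\psi,\psi)$ as $t\to-\infty$.

**Step 4: The limiting orbit fits the data.** Put $\iota=\max_j\psi_j$ for tanh, and $\iota=0$ for the identity. Constants in this step depend only on $n,\gamma,\max|z_i|$. Follow the limiting orbit while
$$\mathcal L\ge\tfrac1{2n},\qquad r^3\le64(1+\log2n)/\gamma,\qquad a_j,b_j\in[\tfrac12r\psi_j,\,2r\psi_j].$$
Use the time $ds=r^2\mathcal L\,dt$, with $s=0$ at the origin, and write a prime for $d/ds$. Both $\sigma'(h_{ij})$ and $\sigma(h_{ij})/h_{ij}$ are $1+O(\iota^2r^4)$. For small $\iota$, equation (3) gives $\langle\omega',w_*\rangle\ge\gamma/8$ and $|\omega'|\le C$. Thus $\gamma s/8\le r\le Cs$. With $\bar u=\sum_i\lambda_iu_i$,
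$$b_j'=a_j\big(\bar u/r^2+O(\iota^2r^3)\big),\qquad a_j'=b_j\big(\bar u/r^2+O(\iota^2r^3)\big).$$
Integrating gives $a_j^2-b_j^2=O(\iota^2\psi_j^2r^6)$. It also shows that $\log((a_j+b_j)/\psi_j)$ is independent of $j$ up to $O(\iota^2)$. Since $|b|=r$, we obtain $a_j,b_j=r\psi_j(1+O(\iota^2))$, which improves the third condition.

It follows that $y_if(X_i)=r^2u_i+O(\iota^2)$. The entropy of $\lambda$ is at most $\log n$, so
$$r^3r'=\sum_i\lambda_iy_if(X_i)+O(\iota^2)\le\log(1/\mathcal L)+O(\iota^2)\le1+\log2n.$$
Hence $r^3\le32(1+\log2n)/\gamma$, which improves the second condition. Finally, $s$ is bounded while $\dot s\ge cs^2$. The orbit must therefore reach $\mathcal L=1/(2n)$, with all $a_j,b_j>0$.

This applies whenever $\iota\le\iota_0$ for a constant $\iota_0$. The spherical cap bound $\mathbb P(|\psi_j|>\iota_0)\le2e^{-m\iota_0^2/2}$ [1] gives the stated probability.

If all $\langle z_i,z_l\rangle\ge0$, no bound on $\iota$ is needed. All $u_i,a_j,b_j$ are positive near the origin, and (3) makes them nondecreasing. If $\mathcal L\ge1/(2n)$ forever, then eventually $\dot a_j$ is bounded below by a positive constant. This forces $\mathcal L\to0$, a contradiction.

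Let $\mathcal E$ be the event that the limiting orbit reaches $\mathcal L=1/(2n)$ with all $a_jb_j>0$. Let $t_0$ be the corresponding time on the exact orbit. ∎

### A.3 Theory Details for the Reduced Dynamics

From now on, signs are chosen so that $a_j,b_j>0$ at $t_0$. We work on the *window* from $t_0$ until $|\theta|=\delta_0$ or $r=\Lambda$. Define a new time $s$ by $ds=\sum_iA_i\,dt$ and $s(t_0)=1$, and write a prime for $d/ds$.

The letter $\eta$ denotes any quantity that is $O(e^{-cr})$. Since $r\le\Lambda$, this includes every $O(\varepsilon^c)$ term, and it absorbs powers of $r$.

**Lemma 1 (Reduction).** The window is finite. On it, $r\asymp s$, $0<r'\le C$, $a_j,b_j\ge c$ and $|\phi_\perp|\le\varepsilon^c$. Suppose $|\theta|\le\delta\le\delta_0$ up to the present time, and put $\nu=\delta+\sqrt{\log(2s)/s}$.

(i) $\omega=\gamma s\,(w_*+O(\nu))$, and $u_{\min}:=\min_iu_i=\gamma r(1+O(\nu))$.

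(ii) Let $\beta=r^2$ for the identity and $\beta=2r/\sqrt m$ for tanh. With $p=\operatorname{softmax}(-\beta u)$,
$$\omega'=\sum_ip_iz_i(\theta)+\eta,\qquad Q'=\mathcal FK,\qquad K'=\mathcal F^\top Q,$$
$$\mathcal F=d^{-1/2}\sum_ip_iy_i\xi_i(\Sigma_i(\theta)\omega)^\top+\eta.$$
In particular, $\theta'=\sum_ip_i\nabla_\theta u_i+\eta$. Also $p_i=\eta$ for $i\notin S$.

(iii) For large $s$, $\log(t-t_0)=\gamma r^3(1+O(\nu))$ for the identity, and $\log\log(t-t_0)=\gamma m^{-1/2}r^2(1+O(\nu))$ for tanh.

*Proof.* **Step 1: Margins.** Assume provisionally that $u_{\min}\ge u_0$, for a small constant $u_0>0$, and that $|\phi_\perp|\le\varepsilon^{c_1/2}$. Then $h_{ij}=b_ju_i+O(\varepsilon^{c_1})>0$, so $a_j,b_j,r$ increase. The constants below do not depend on $u_0$.

Put $\pi_i=A_i/\sum_lA_l$. If $u_i\ge u_l+1$, then $h_{ij}-h_{lj}\ge c(u_i-u_l)$ for every $j$, and therefore
$$A_i\le4e^{-c(u_i-u_l)}A_l.$$
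For the identity this comes from the factor $\ell_i$. For tanh it comes from $\ell_i\le\ell_l$ and $e^{-2h}\le\sigma'(h)\le4e^{-2h}$ for $h\ge0$. Consequently,
$$rr'=\langle\pi,u\rangle\le u_{\min}+C\le\langle\alpha,u\rangle+C\le(\gamma+C\delta^2)r+C.$$
On the other hand, $\langle\omega,w_*\rangle'\ge\gamma-C\delta^2$. Thus $r\asymp s$, and both $r$ and $\langle\omega,w_*\rangle$ equal $\gamma s+O(\delta^2s+\log2s)$. This proves (i). For small $\delta_0$ it gives $u_{\min}\ge\gamma r/2$ once $s$ exceeds a constant $s_1$.

For $s\le s_1$, the $h_{ij}$ are bounded and $\dot s\ge c\mathcal L$. Hence $\int_{t_0}^t\mathcal L$ and $a$ are bounded. Since the loss decreases from a value bounded away from $1/n$,
$$c\le y_if(X_i)\le\sum_ja_jh_{ij}\le C(u_i+\varepsilon^{c_1}).$$
So $u_{\min}\ge cr$ throughout, which improves the first provisional bound.

Next, (3) gives $\|G\|\le C\sum_j\dot b_j/u_{\min}\le C\sum_j\dot b_j/b_j$. By (4), $|\phi_\perp|\le C\varepsilon^{c_1}\Lambda^C$, which improves the second.

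If the window were infinite, $s$ would stay bounded. As above, $\int\mathcal L\,dt$ and all parameters would be bounded. But bounded parameters keep $\mathcal L$ away from zero, a contradiction.

Since $w_j=b_j(\omega+\eta)$, the equations in (ii) hold with $\pi$ in place of $p$. The bound on $p_i$ off $S$ follows from (i). It remains to prove $\pi=p+\eta$ and (iii).

**Step 2: The identity.** Here $a_j^2$ minus the squared norm of the $j$-th column of $B$ is conserved. Thus $a=b+O(\varepsilon^c)$ and $y_if(X_i)=r^2u_i+\eta$. It follows that $\pi=p+\eta$ and $dt/ds\asymp r^{-2}e^{r^2u_{\min}}$. Bound the integral above using the maximum of the integrand, and below using the interval $[s-1,s]$. With (i), this gives (iii).

**Step 3: The tanh neurons synchronize.** Put $\tau=1+\int_{t_0}^t\mathcal L$. Since $h_{ij}\ge cr$, we have $a_j\asymp\tau$. The inequality $1-\tanh h\le\sigma'(h)$ for $h\ge0$ gives
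$$0\le1-\frac{da_j}{d\tau}\le C\frac{db_j}{d\tau},\qquad\text{so}\qquad a_j=\tau+O(r).$$
Also $d|b|/d\tau\le C\tau e^{-c|b|}$, so $\tau\ge ce^{cr}$. Hence $a_j=\tau(1+\eta)$.

Using $\sigma'(h_{ij})=4e^{-2h_{ij}}(1+\eta)$ in (3), we find
$$\dot b_j/\dot b_{j'}\le(1+\eta)e^{-2(b_j-b_{j'})u_{\min}}\qquad\text{whenever }b_j\ge b_{j'}.$$
Some coordinate has $db_j/d|b|\ge m^{-1/2}$, so the smallest coordinate satisfies $c\le db_{j'}/d|b|\le Cr$. The spread $D=\max b_j-\min b_j$ therefore obeys
$$dD/d|b|\le\eta-c\min(1,D)$$
almost everywhere. This first bounds $D$, and then gives $D=\eta$. Hence $b_j=r/\sqrt m+\eta$ and $2h_{ij}=\beta u_i+\eta$.

**Step 4: The tanh sample losses equalize.** Let $i$ maximize $\ell_i$ and let $l$ minimize $u_l$. Then $\lambda_i\ge1/n$, and $h_{ij}\le h_{lj}$ for some $j$. So $\beta u_i\le\beta u_{\min}+\eta$, and
$$\frac{ds}{d\tau}=\sum_{i,j}\lambda_ia_jb_j\sigma'(h_{ij})\asymp\tau re^{-\beta u_{\min}}.$$
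Integrating $(\tau^2)'\asymp e^{\beta u_{\min}}/r$ as in Step 2 yields
$$\log\tau=\gamma m^{-1/2}r^2(1+O(\nu)).$$
To leading order this is half of $\beta u_{\min}$. For small $\delta_0$ we conclude that $\tau e^{-\beta u_{\min}}=\eta$. Thus $y_if(X_i)=\sum_ja_j+\eta$ for every $i$, and $\pi=p+\eta$.

Finally, $dt/d\tau=1/\mathcal L=\exp(m\tau+O(\log2\tau))$. Hence $\log(t-t_0)=m\tau+O(\log\tau)$ for large $\tau$, which proves (iii). ∎

### A.4 Theory Details for Key-Query Growth

Write $z_p=\sum_ip_iz_i$, so that $z_\alpha=\gamma w_*$. Define
$$H=\sum_{i\in S}\alpha_i\log\frac{\alpha_i}{p_i},\qquad J=\langle z_p-z_\alpha,z_p\rangle=|z_p-z_\alpha|^2+\gamma\sum_{i\notin S}p_i\big(\langle z_i,w_*\rangle-\gamma\big).$$
Independence of the support vectors and Taylor expansion of $H$ at $\alpha$ give, in turn,
$$J\ge c\Big(|p-\alpha|^2+\sum_{i\notin S}p_i\Big)\ge c\min(1,H).\tag{6}$$
As a function of $(u,\beta)$, the ratio $H/\beta$ has $u$-gradient $\alpha-p$. Its $\beta$-derivative is $\beta^{-2}$ times the difference of the entropies of $\alpha$ and $p$. Therefore
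$$(H/\beta)'=\langle\alpha-p,u'\rangle+O(r^{-2}).\tag{7}$$

**Lemma 2 (Linear phase).** For almost every seed in $\mathcal E$ there is $\mu_0>0$ such that the following holds uniformly in $\mu\le\mu_0$. On the window, as long as $r|\theta|\le\mu$, and with $\varsigma=\mu^2+\log(2s)/s$,
$$H\le C(\mu^4+s^{-2}),\qquad\omega=\gamma s(w_*+O(\varsigma)),$$
$$|(I-P)\theta|\le C\varsigma|\theta|,\qquad\log(|\theta|/\varepsilon)=\kappa r^2+O(\varsigma s^2).$$

*Proof.* **Step 1: Dual variables.** Both $|\nabla_\theta u_i|$ and $|\theta'|$ are $O(r|\theta|)$, so $u_i'=\langle z_i,z_p\rangle+O(\mu^2)+\eta$. By (6), (7) and Young's inequality,
$$(H/\beta)'\le-J+C\mu^2|p-\alpha|+Cs^{-2}\le-c\min(1,H)+C(\mu^4+s^{-2}).$$
Let $\bar H=C_1(\mu^4+s^{-2})$ with $C_1$ large. Take $\mu_0$ small and $s$ large, so that $\bar H\le1$. Whenever $H\ge\bar H$, we have $(H/\beta)'\le-c\min(1,H)$.

Since $(\bar H/\beta)'\ge-C\bar H/s^2$, the inequality $H\le\bar H$ persists once it holds. Until then, $H/\beta$ decays exponentially from a bounded value, whereas $\bar H/\beta\ge cs^{-4}$. So the inequality holds after a bounded time. As $H$ is bounded on bounded $s$-intervals, the first claim follows.

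Pinsker's inequality gives $|p-\alpha|\le C(\mu^2+1/s)$. Integrating $\omega'$ proves the second claim. Lemma 1(ii) now reads
$$\theta'=\frac{\gamma s}{\sqrt d}\big(\Gamma+O(\varsigma)\big)\theta.\tag{8}$$

**Step 2: An invariant cone.** Put $\varphi=|(I-P)\theta|/|P\theta|$. When $\varphi\le1$, the gap below the top eigenvalue of $\Gamma$ gives $\varphi'\le s(-c\varphi+C\varsigma)$. For small $\mu_0$, the cone $\varphi\le1$ is thus invariant after a constant time $s_2$.

Suppose the solution lies in the cone at a bounded time after $s_2$. Since $\varsigma'\ge-\varsigma/s$, comparison gives $\varphi\le C\varsigma$ from then on. Hence
$$(\log|\theta|)'=\gamma sd^{-1/2}\big(\|F\|+O(\varsigma)\big).$$
Integration proves the last two claims. On the preceding bounded interval they hold after enlarging the constants.

**Step 3: Entering the cone.** Lemma 1(i), Lemma 1(ii) and Step 1 also apply to the limiting orbit for all $s\ge1$, with $\theta=0$, $\phi_\perp=0$, $\mu=0$ and $\Lambda=\infty$. By Proposition 1, $\theta/\varepsilon$ converges on bounded $s$-intervals to a solution $\vartheta$ of a linear equation of the form (8) with $\mu=0$. Its coefficients depend only on $\bar\phi$, and $\vartheta(1)=M\bar\theta$.

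The initial values for which $\limsup r^{-2}\log|\vartheta|<\kappa$ form a linear subspace. By Step 2, this subspace is proper. It contains the initial value of every solution with $\varphi\ge1/2$ at all large times, because the Rayleigh quotient of $\Gamma$ along such a solution stays a fixed amount below $\|F\|$.

Since $\bar\theta$ is Gaussian and independent of $\bar\phi$, almost surely $\vartheta$ has $\varphi<1/2$ at some time after $s_2$. For small $\varepsilon$, the exact solution lies in the cone at that time. ∎

**Proof for Theorem 1.**

**Step 1: The end of the linear phase.** Take $\mu=\Lambda^{-1/4}$. While $r|\theta|\le\mu$, we have $|\theta|<\delta_0$, and Lemma 2 excludes $r=\Lambda$. So there is a first time $s_*$ in the window with $r|\theta|=\mu$. There $\log(|\theta|/\varepsilon)=\Lambda+O(\log\Lambda)$, and therefore $r_*=r(s_*)$ satisfies
$$\kappa r_*^2=\Lambda+O(\sqrt\Lambda\log\Lambda).\tag{9}$$
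Since $|V|^2=r^2+O(\varepsilon^c)$ on the window, Proposition 1 and Lemma 2 prove the estimate up to $s_*$.

**Step 2: A Lyapunov function.** Define
$$\Psi=\sum_i\alpha_i\langle z_i(\theta)-z_i,\omega\rangle-H/\beta,\qquad\text{so that}\qquad\Psi\le Cr|\theta|^2.\tag{10}$$
At $s_*$, equation (1) and Lemma 2 show that the sum equals $rd^{-1/2}(\frac12\|F\|+o(1))|\theta|^2$. Since $\beta\ge cr$,
$$r_*\Psi(s_*)\ge c\mu^2-C(\mu^4+r_*^{-2})\ge c\Lambda^{-1/2}.\tag{11}$$
Using (7) and then Lemma 1(ii), we obtain
$$\Psi'=\langle p,u'\rangle-\langle z_\alpha,\omega'\rangle+O(r^{-2})=J+|\theta'|^2+O(|\theta|^2+r^{-2}).\tag{12}$$

**Step 3: Coercivity.** Work after $s_*$, while $\Psi\ge\Psi(s_*)/2$. Then $|\theta|\ge c/\Lambda$ by (10) and (11).

Let $\Pi$ be the projection onto $\operatorname{span}\{\xi_i:i\in S\}$. Lemma 1(ii) gives $|(I-\Pi)Q'|\le Ce^{-cr}|\theta|$. For $r\le r_*/2$, Lemma 2 gives $|\theta|\le\sqrt\varepsilon$. Splitting the integral at $r_*/2$ shows that $|(I-\Pi)Q|\le e^{-c\sqrt\Lambda}$. Together with $|Q|^2-|K|^2=O(\varepsilon^2)$, this yields $|\Pi Q|\ge|\theta|/2$. By Assumption 1, $|F^\top Q|\ge c|\theta|$.

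Fix a small constant $c_2$. If $|p-\alpha|\ge c_2$, then $J\ge c$ by (6). Otherwise $\mathcal F=rd^{-1/2}(F+O(c_2+\nu))$, and so $|\theta'|\ge|\mathcal F^\top Q|\ge cr|\theta|$. In both cases,
$$J+|\theta'|^2\ge c\min(1,r^2|\theta|^2).$$
This absorbs the error $O(|\theta|^2)$ in (12) when $\delta_0$ is small. It also absorbs the error $O(r^{-2})$, because $r^2|\theta|^2\ge cr\Psi\ge c\Lambda^{-1/2}$ and $r^{-2}\le C/\Lambda$. Therefore
$$\Psi'\ge c\min(1,r_*\Psi).$$
In particular $\Psi$ increases, so these bounds hold on the rest of the window.

**Step 4: Exit.** By (11), $r_*\Psi$ reaches one within time $O(\log\Lambda/r_*)\le1$, unless the window ends sooner. Hence, up to $T_\delta$ and within the window,
$$c(s-s_*-1)\le\Psi\le C\delta^2s.$$
This gives $s-s_*\le C\delta^2s_*+C$. By (9),
$$\kappa r^2=\Lambda+O(\delta^2\Lambda+\sqrt\Lambda\log\Lambda).$$
So $r$ never reaches $\Lambda$, and the finite window ends at $T_{\delta_0}$. After $s_*$ we also have $\log(|\theta|/\varepsilon)=\Lambda+O(\log\Lambda)$. Comparing the last two estimates completes the proof. ∎

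### A.5 Proofs for Theorem 2 and Corollary 1

At $T_\delta$, Theorem 1 gives $\kappa r^2=(1+O(\delta^2)+o(1))\Lambda$. Substitute this in Lemma 1(iii), where $\nu=\delta+o(1)$. The time $t_0=O(1/\varepsilon)$ is negligible in both cases. This proves Theorem 2.

The times in Corollary 1 lie between $t_0$ and $T_{\delta_0}$. By Lemma 1(iii), they satisfy $s\to\infty$ and $r^2=o(\Lambda)$, so they precede $s_*$. Lemma 2 gives $|\theta|=\varepsilon^{1+o(1)}$ and $\hat\omega\to w_*$. The $j$-th pre-activation on $X$ is therefore $b_jr(\langle\bar x,w_*\rangle+o(1))$. Since $a_j,b_j>0$, the claim follows. ∎

### A.6 Theory Details for the Key-Query Direction

**Proof for Theorem 3, part 1.** Theorem 1 gives $r\le C\sqrt\Lambda$ up to $T_\delta$. Lemma 2 thus applies with $\mu=C\delta\sqrt\Lambda\to0$. Since $\delta/\varepsilon\to\infty$, we have $s\to\infty$ at $T_\delta$, and so $\varsigma\to0$. This proves the alignment.

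For a shared query token, $F=\xi\bar\zeta^\top$. Every nonzero $\theta$ with $P\theta=\theta$ has $KQ^\top\xi=\frac12|\theta|^2|\xi|\,\bar\zeta/|\bar\zeta|$, which gives the second assertion. ∎

**Proof for Theorem 3, part 2.** Put $R=\delta\sqrt\Lambda\to\infty$, and let $s_0$ be the first time with $r|\theta|=1/R$. At $s_0$ we have $|\theta|\ge c/\Lambda$. By Theorem 1, $s_0$ precedes $T_\delta$, and between these two times $r\asymp\sqrt\Lambda$ and $|\theta|=\varepsilon^{o(1)}$. All $o(1)$ terms below are uniform on this interval.

**Step 1: The key vector.** Put $q=Q^\top\hat\xi$ and $k=K\hat q$, so that $KQ^\top\xi=|\xi||q|k$. The matrix $\tilde F$ in (2) has range in $\mathbb R\xi$ at all times. Hence $(I-\hat\xi\hat\xi^\top)Q$ and $K^\top K-qq^\top$ are conserved. It follows that
$$K(I-\hat q\hat q^\top)=O(\varepsilon),\qquad|k|,|q|=(1+o(1))|\theta|/\sqrt2.$$
By Lemma 1, $\mathcal F=rd^{-1/2}\xi(\zeta_p+o(1))^\top$, where $\zeta_p=\sum_{i\in S}p_i\zeta_i$. Define a time $v$ by $dv=rd^{-1/2}|\xi||q|\,ds$ and $v(s_0)=|k(s_0)|/|\bar\zeta|$. Differentiating $k$ gives
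$$dk/dv=\zeta_p+o(1).\tag{13}$$
The derivative of $\hat q$ contributes only $O(\varepsilon^2/|q|^2)$ here.

Lemma 2 with $\mu=1/R$ gives $k/v=\bar\zeta+o(1)$ and $p=\alpha+o(1)$ at $s_0$. By (13) and convexity,
$$\operatorname{dist}(k/v,\mathcal Z)=o(1).\tag{14}$$
Since $0\notin\mathcal Z$, we get $v\asymp|\theta|$ and $(\log v)'\asymp r$. The total growth factor of $v$ is $O(R^2)$. The interval therefore has $s$-length $O(\log R/r)$.

**Step 2: The outer parameters barely move.** For $i,l\in S$, at $s_0$ we have
$$u_i-u_l=-\beta^{-1}\log(p_i/p_l)=O(1/r),\qquad u_i-\langle z_i,\omega\rangle=O(r|\theta|^2)=O(1/r).$$
Since $|\omega'|\le C$, it follows that throughout the interval
$$\langle z_i-z_l,\omega\rangle=O(\log R/r).\tag{15}$$

**Step 3: The second SVM.** By (1),
$$u_i=\langle z_i,\omega\rangle+rd^{-1/2}|\xi||q||k|\,\big(\langle\zeta_i,\hat k\rangle+o(1)\big).$$
When $v\ge\delta/\sqrt R$, the coefficient of the parenthesis is at least $cR/r$. The softmax weights satisfy, for each $l\in S$,
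$$\sum_{i\in S}p_i(u_i-u_l)\le\sum_ip_i(u_i-u_{\min})\le\frac{\log n}\beta\le\frac Cr.$$
Insert the expansion, use (15), and divide by the coefficient. Since $\log R/R\to0$, we obtain
$$\langle\zeta_p,\hat k\rangle\le\min_{l\in S}\langle\zeta_l,\hat k\rangle+o(1)\le|\zeta_*|+o(1).$$
By (13), $d|k|/dv\le|\zeta_*|+o(1)$ for $v\ge\delta/\sqrt R$. Before that, $|k|=O(\delta/\sqrt R)=o(\delta)$. At $T_\delta$ we have $v\asymp\delta$, and hence $|k|/v\le|\zeta_*|+o(1)$.

The point of $\mathcal Z$ of minimum norm is unique, so (14) forces $k/v\to\zeta_*$. ∎
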